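# Semi-Stochastic Descent with Reused Mini-Batches: The Optimal Number of Full-Gradient Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We propose rS2GD, a semi-stochastic method that draws its mini-batches once and then reuses them, and we prove that its number of rounds is optimal. The problem is to minimize a strongly convex sum of a regularizer and an average of many smooth convex functions on $\mathbb R^d$. Only $b$ of the functions may be examined individually. The others are reached through rounds, each of which returns the full gradient at $O(\log d)$ points. Let $\kappa$ be the condition number and $\ell=\log(1/\epsilon)$. For polynomially large or larger $d$, and $b\le\kappa\min\{\ell,\log d\}$, the number of rounds needed for accuracy $\epsilon$ is
$$\Theta\Big(\min\Big\{\sqrt\kappa\,\ell,\ \ \kappa\ell^2/b,\ \ \sqrt{\kappa\log d/b}\;\ell\Big\}\Big),$$
with no hidden logarithms. We also determine the superlinear rate for larger $b$. The lower bound covers all randomized methods that sample at most half of the functions. Two consequences follow. First, reusing samples cannot improve the classical trade-off between full and stochastic gradients uniformly in the dimension. Second, where reuse does help, its price is exactly a factor $\sqrt{\log d}$.

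## I. Introduction

Our subject is the composite problem
$$\min_{x\in\mathbb R^d}\{P(x):=F(x)+R(x)\},\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where the $f_i$ are convex and $L$-smooth, $R$ is a convex regularizer, and $P$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

When the data do not fit on one machine, they can be accessed in two very different ways. A server can hold $b$ of the functions and compute with them freely. Reaching all the functions takes a pass over a disk or a round of communication, which returns $\nabla F$. We ask how many such rounds are needed.

### A. Semi-stochastic methods

The mS2GD method of Konečný, Liu, Richtárik and Takáč [1], like its predecessors [2]–[4], combines the two kinds of access. An epoch computes $\nabla F(w)$ at a reference point $w$ and then takes cheap steps along estimates of the form
$$G=\nabla F(w)+\nabla f_i(u)-\nabla f_i(w),\tag{2}$$
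where $u$ is the current iterate. The variance of $G$ is bounded by the suboptimality of $u$ and $w$.

With acceleration [5]–[7], $K=\tilde O(\sqrt{\kappa/m})$ epochs of $m\le\kappa$ steps suffice. Each epoch draws new indices, so $b=Km$. This gives the classical trade-off
$$K=\tilde O(\min\{\sqrt\kappa,\ \kappa/b\}),\qquad b\le\kappa.\tag{3}$$

### B. Statistical preconditioning and sample reuse

Another line of work uses a fixed sample as a preconditioner in every round [8]–[10]. For quadratics, matrix concentration reduces the condition number to $O(1+\kappa\log d/b)$. For other losses this approach needs concentration of the Hessians uniformly in $x$, which requires further structure.

Jin, Karmarkar, Sidford and Wang [11] recently showed that (3) can be improved for all smooth convex losses. They solve each proximal subproblem to high accuracy, perturb the answer, and use the same indices for the next subproblem. This gives
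$$K=\tilde O(\sqrt{\kappa/b}),\tag{4}$$
where $\tilde O$ hides polylogarithmic factors in the problem parameters. To our knowledge, this is the best known bound.

### C. Lower bounds

The standard lower bounds for finite sums [12] count component gradients and do not separate the two kinds of access. Arjevani and Shamir [13] bound the number of rounds when the local functions are similar but chosen adversarially. For randomly partitioned data, Lee, Lin, Ma and Yang [14] prove a bound $\tilde\Omega(\sqrt{\kappa/b}\log(1/\epsilon))$ for a restricted class of first-order methods.

These results leave the optimal trade-off undetermined. In particular, they do not say whether (4), like the usual guarantees for first-order methods, can hold independently of the dimension.

## II. Contributions

We determine the trade-off up to absolute constants. With $K$ rounds and $b$ sampled functions, problem (1) behaves like a deterministic problem with condition number
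$$\kappa_s:=\frac{\kappa}{1+b/s},\qquad\text{where } s=\min\{K,\log d\}.\tag{5}$$

First, rS2GD attains the accelerated rate for $\kappa_s$, for all smooth convex losses and in the proximal setting (Theorem 1). It rests on the property of (2) that drives the analysis in [1]: the sampling error vanishes together with the error of the reference point. The indices therefore affect the speed of convergence, but not the limit. We apply this to a whole segment of an accelerated trajectory, whose points are refined simultaneously with shared mini-batches. The segment becomes almost independent of the indices, which can then be used again.

Second, no method does better, even on quadratics (Theorem 2). The bound allows adaptive sampling, complete knowledge of the sampled functions, and polynomially many gradients per round. It makes no linear-span assumption. It shows that (3) is the optimal dimension-free trade-off, so the factors hidden in (4) must depend on $d$.

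Several ingredients are borrowed. Hiding reused randomness behind a small perturbation comes from [11], and goes back to Saks and Zhou [15]. Refining a trajectory at all times at once is known as waveform relaxation or Picard iteration [16], [17]. The reduction of adaptive queries to Krylov spaces follows [18], [19]. Polynomials weighted by the probability of being missed by a sample appear in support-size estimation [20].

## III. The Algorithm

Section III-A fixes the access model. Sections III-B and III-C give the two building blocks, and Section III-D assembles them.

### A. Rounds and samples

Let $x_*$ minimize $P$ and put $\mathcal E(x)=P(x)-P(x_*)$. A *$(K,q,b)$-method* knows $R,L,\mu,n$, a point $x_0\in\operatorname{dom}R$, and a positive number $\Delta\ge\mathcal E(x_0)$. It has two operations.

1. At most $K\ge1$ times, it submits up to $q$ points and receives $F$ and $\nabla F$ at all of them. This is a *round*.
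2. At most $b$ times, it names an index $i$ and receives the entire function $f_i$.

The operations may be interleaved, adaptive and randomized. Other computation is free. For $q=1$ this is the batch-sample model of [11], with function values included.

### B. One epoch

A mini-batch is a list $A=(i_1,\dots,i_{m-1})$ of independent uniform indices. Algorithm 1 is the epoch of [1] with one index per step and, as in [4], an averaged output. Its first step needs no index, so $m=1$ is allowed. We write $\operatorname{prox}_{h\Psi}(z)=\arg\min_x\{\frac12\|x-z\|^2+h\Psi(x)\}$.

> **Algorithm 1: Epoch$(w,\Psi,\nu,A)$**
>
> 1. Set $h=1/(2\sqrt{L\nu m})$, $u_0=w$ and $G_0=\nabla F(w)$.
> 2. For $t=0,\dots,m-1$:
>    - if $t\ge1$, set $G_t=G_0+\nabla f_{i_t}(u_t)-\nabla f_{i_t}(w)$;
>    - set $u_{t+1}=\operatorname{prox}_{h\Psi}(u_t-hG_t)$.
> 3. Return $\frac1m\sum_{t=1}^mu_t$.

### C. A window of accelerated steps

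For $\lambda\ge\mu$, let $\tau=\sqrt{\mu/(\mu+\lambda)}$ and $\beta=(1-\tau)/(1+\tau)$. The accelerated proximal point method [21], [22] maps a state $z=(x,x^-)$ to $\mathcal Tz=(x^+,x)$, where
$$y=x+\beta(x-x^-),\qquad x^+=\arg\min_u\Big\{P(u)+\frac\lambda2\|u-y\|^2\Big\}.\tag{6}$$
Algorithm 2 approximates $\mathcal T^Wz$. It does not wait for one subproblem to be solved before starting the next.

> **Algorithm 2: Window$((x,x^-),\bar w)$**
>
> 1. Set $w_{-1}=x^-$, $w_0=x$ and $w_1=\dots=w_W=\bar w$.
> 2. For $j=1,\dots,12W$:
>    - in one round, obtain $\nabla F(w_1),\dots,\nabla F(w_W)$;
>    - for $t=1,\dots,W$, set $c_t=w_{t-1}+\beta(w_{t-1}-w_{t-2})$;
>    - then, for $t=1,\dots,W$, set $w_t\leftarrow\text{Epoch}\big(w_t,\,R+\frac\lambda2\|\cdot-c_t\|^2,\,\lambda,\,A_j\big)$.
> 3. Return $(w_W,w_{W-1})$.

### D. S2GD with reused mini-batches

Given $K$ and $b$, define
$$W_0=\lceil\log_2(d\kappa K)\rceil+13,\qquad S=\min\{K,12W_0\},\qquad W=\lfloor S/12\rfloor,$$
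$$m=1+\lfloor b/S\rfloor,\qquad \lambda=10^4L/m,\qquad M=\lfloor K/(13W_0)\rfloor.$$
Draw independent mini-batches $A_1,\dots,A_S$ once. Together they contain at most $b$ indices. The main case is $\lambda\ge\mu$ and $K\ge13W_0$, in which $W=W_0$.

> **Algorithm 3: rS2GD**
>
> 1. Set $z_0=(x_0,x_0)$, $\theta=(1-\tau)^W$ and $\sigma_k^2=\theta^{k+1}\Delta/(2\lambda dM)$.
> 2. For $k=0,\dots,M-1$, with $x$ the first entry of $z_k$:
>    - in one round, compute $\bar w=\operatorname{prox}_{R/L}(x-\nabla F(x)/L)$;
>    - set $\hat z_k=\text{Window}(z_k,\bar w)$;
>    - set $z_{k+1}=\hat z_k+\sigma_k\xi_k$, where $\xi_k$ is a new standard Gaussian vector.
> 3. Return the first entry of $\hat z_{M-1}$.

The remaining cases use simpler versions of the method.

*Few rounds* ($\lambda\ge\mu$, $K<13W_0$). Nothing is reused. If $W\tau\ge1$, return the first entry of Window$((x_0,x_0),x_0)$. Otherwise return $x_0$.

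*Large sample* ($\lambda<\mu$). Acceleration is unnecessary. Let Chain$(\bar w)$ apply Epoch$(\cdot,R,\mu,A_j)$ successively for $j=1,\dots,S$, starting from $\bar w$. If $K<13W_0$, return Chain$(x_0)$. Otherwise run Algorithm 3 with a single point as the state, $z_0=x_0$, Chain$(\bar w)$ in place of Window, and
$$\theta=(24\sqrt{\kappa/m})^{S/2},\qquad\sigma_k^2=2\theta^{k+1}\Delta/(\mu d).$$

In every case the method uses at most $K$ rounds of at most $W_0$ points. It evaluates $O(b)$ component gradients per round.

## IV. Analysis

We state the assumptions and the two bounds, and then derive the number of rounds. The theorems are proved in Appendix B. The letters $c,C,C_0,C_1$ denote positive absolute constants, which we have not optimized.

### A. Assumptions

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient. The function $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

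**Assumption 2.** $P$ is $\mu$-strongly convex, where $0<\mu\le L$.

### B. Main results

For any $s>0$, we write $\kappa_s=\kappa/(1+b/s)$, as in (5).

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $K\ge1$ and $b\ge0$, and put $s=\min\{K,\log(2d\kappa K)\}$. With probability at least $3/4$, the output $\hat x$ of rS2GD satisfies*
$$\mathcal E(\hat x)\le C\big(1+\kappa_s^{-1/2}\big)^{-cK}\Delta.$$

**Theorem 2.** *Let $K,q,s\ge1$ be integers, let $0\le b\le n/2$, and suppose that*
$$d\ge33(K+s+2)^2(Kq+2)e^s.\tag{7}$$
*For every $(K,q,b)$-method there is an instance satisfying Assumptions 1 and 2, with quadratic $f_i$, $R=\frac\mu2\|\cdot\|^2$ and $\mathcal E(x_0)=\Delta$, on which with probability at least $1/2$,*
$$\mathcal E(\hat x)\ge\frac1{16}\big(1+4\kappa_s^{-1/2}\big)^{-4(K+s+1)}\Delta.$$

Moving $R$ into the $f_i$ at most doubles $L$. Theorem 2 therefore also applies to the case $R=0$ studied in [11].

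Let $\epsilon_K$ be the infimum of those $\epsilon$ for which some $(K,q,b)$-method achieves $\mathcal E(\hat x)\le\epsilon\Delta$ with probability at least $3/4$ on every instance.

**Corollary 3.** *Let $b\le n/2$, $q\ge C_0\log d$ and $d\ge\max\{\kappa,C_0K^6q^2\}$. With $s=\min\{K,\log d\}$,*
$$\tfrac1{16}\big(1+\kappa_s^{-1/2}\big)^{-72K}\le\epsilon_K\le C\big(1+\kappa_s^{-1/2}\big)^{-cK}.$$

*Proof.* We use $1+at\le(1+t)^a$ for $a\ge1$ and $t\ge0$. The hypotheses give $W_0\le q$ and $\log(2d\kappa K)\le4\log d$, so Theorem 1 yields the upper bound after adjusting $c$.

For the lower bound, apply Theorem 2 with $s'=\lceil s/2\rceil$. We have $s'\le K$ and $e^{s'}\le e\sqrt d$, so (7) holds for large $C_0$. Finally, $4\kappa_{s'}^{-1/2}\le6\kappa_s^{-1/2}$ and $4(K+s'+1)\le12K$. ∎

### C. Special cases: $b=0$, large $d$ and large $b$

For $b=0$ we have $\kappa_s=\kappa$. Corollary 3 then gives the familiar rate of accelerated gradient descent.

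For $\log d\ge K$ we have $\kappa_s=\kappa K/(K+b)$. A small constant accuracy is then attainable precisely when
$$K(K+b)\gtrsim\kappa.$$
This is the trade-off (3), obtained by dividing the sample into $K$ parts and using each part once. For example, $b=\kappa^{2/3}$ requires order $\kappa^{1/3}$ rounds in unrestricted dimension, although (4) reads $\tilde O(\kappa^{1/6})$. Instances this hard need dimension exponential in $K$, as Theorem 1 shows.

For $b\ge2\kappa s$, the error falls by a factor $(b/(\kappa s))^{\Theta(1)}$ per round.

### D. Number of rounds

**Corollary 4.** *Let $\epsilon\le10^{-3}$, $\ell=\log(1/\epsilon)$, $q\ge C_0\log d$ and $d\ge C_1\kappa^3\ell^6q^2$. If $1\le b\le\min\{n/2,\kappa\ell,\kappa\log d\}$, then the least number of rounds sufficient for accuracy $\epsilon$ is $\Theta(K_*)$, where*
$$K_*=\min\Big\{\sqrt\kappa\,\ell,\ \ \frac{\kappa\ell^2}b,\ \ \sqrt{\frac{\kappa\log d}b}\;\ell\Big\}.$$

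*Proof.* Put
$$\chi(K)=\max\Big\{\frac{K^2}\kappa,\ \frac{Kb}\kappa,\ \frac{K^2b}{\kappa\log d}\Big\}.$$
Then $\chi(K)\le K^2/\kappa_s\le2\chi(K)$ and $\chi(K_*)=\ell^2$. Also, $\chi(aK)\ge a\chi(K)$ for $a\ge1$. Fix a large absolute constant $a$, and choose $C_1$ so that Corollary 3 applies to all $K\le2aK_*$.

If $K\le K_*/a$, then $\epsilon_K\ge\frac1{16}\exp(-72\sqrt{2/a}\,\ell)>\epsilon$.

The assumption on $b$ gives $K_*\ge\ell$. Since $\kappa_s$ is nondecreasing in $K$, we have $\kappa_s\ge1/2$ for $K\ge K_*$, and hence $\log(1+\kappa_s^{-1/2})\ge\frac12\kappa_s^{-1/2}$. For $K=\lceil aK_*\rceil$ it follows that $\epsilon_K\le C\exp(-c\sqrt a\,\ell/2)<\epsilon$. ∎

### E. Comparison with sequential sample reuse

The framework of [11] solves the subproblems (6) one after another. To be hidden by noise, each solution needs accuracy $1/\mathrm{poly}(d)$, which takes order $\log d$ epochs. This costs twice: the sample is split into $\log d$ parts, and every outer step takes $\log d$ rounds.

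Theorem 2 shows that the first cost is unavoidable. Algorithm 2 removes the second, since it computes $W$ outer steps to accuracy $2^{-\Omega(W)}$ in $O(W)$ rounds.

This saving uses $O(\log d)$ points per round. If only $q=1$ is allowed, Theorem 2 still holds and rS2GD can be serialized. The resulting bounds differ by a factor $O(\log d)$, and we do not close that gap.

## V. The Hard Instance

A direction of curvature $\eta$ can be carried by a fraction $\eta/L$ of the functions. A sample of size $b$ misses it with probability about $e^{-b\eta/L}$. Missed directions with $\eta\gg L/b$ are thus exponentially rare. However, a method that accelerates as though they were absent amplifies them exponentially. The construction balances these two effects.

Put
$$N=K+s+1,\qquad\Lambda=\frac{L}{4(1+b/s)},\qquad D=\lceil32(N+1)(Kq+2)e^s\rceil.$$
By (7), $(N+1)D\le d$. We may assume equality, since extra coordinates can appear in $R$ alone. Divide the coordinates into classes $j=0,\dots,N$, each of size $D$, and set
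$$\eta_j=\Lambda\sin^2\frac{\pi j}{2N},\qquad k_j=\lceil n\eta_j/L\rceil.$$

For each coordinate $l$ of class $j$, draw independently a uniform subset $T_l\subseteq\{1,\dots,n\}$ of size $k_j$. Let $H_i$ be diagonal, with $l$-th entry $n\eta_j/k_j$ if $i\in T_l$ and zero otherwise. Then $0\preceq H_i\preceq LI$. The average $H=\frac1n\sum_iH_i$ is deterministic and equals $\eta_j$ on class $j$.

Let $\omega_j$ be the weights in Lemma 6 below. Define $u\in\mathbb R^d$ by $u_l=\sqrt{2\Delta\omega_j(\eta_j+\mu)/D}$ on class $j$. With $U$ an independent Haar-distributed orthogonal matrix, take
$$f_i(x)=\tfrac12x^TUH_iU^Tx-(Uu)^Tx,\qquad R(x)=\tfrac\mu2\|x\|^2,\qquad x_0=0.\tag{8}$$
Assumptions 1 and 2 hold, and $\mathcal E(0)=\Delta\sum_j\omega_j=\Delta$.

## VI. Conclusion

We have determined how many rounds of full gradients a sample of $b$ functions can save on smooth strongly convex finite sums in high dimension. The sample divides the condition number by $1+b/\min\{K,\log d\}$, and rS2GD attains the corresponding accelerated rate.

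Besides the logarithmic gap for $q=1$, two settings lie outside the lower bound. The Hessians in (8) have high rank, so it does not cover linear predictors. It also does not cover distributed protocols in which every machine solves local subproblems.

## Appendix A: Technical Results

We use two published facts under Assumption 1. First, let $\Psi$ be proper, closed and convex, and let $\bar x$ minimize $Q=F+\Psi$. For uniform $i$ and $u,w\in\operatorname{dom}\Psi$, the estimate (2) is unbiased and satisfies
$$\mathbf E\|G-\nabla F(u)\|^2\le4L\,[Q(u)-Q(\bar x)+Q(w)-Q(\bar x)].\tag{9}$$
See [4, Cor. 3.5], or [1, Thm. 4] with batch size one. Second, by [23, Thm. 3.1], every $x\in\mathbb R^d$ satisfies
$$\mathcal E\big(\operatorname{prox}_{R/L}(x-\nabla F(x)/L)\big)\le\tfrac L2\|x-x_*\|^2.\tag{10}$$

Lemma 1 extends the epoch analysis of [1], [4] to a fixed bias. Biased reference gradients were also studied in [24].

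**Lemma 1.** *Suppose that $Q=F+\Psi$ is $\nu$-strongly convex and $\gamma:=\sqrt{L/(\nu m)}\le1/8$. Fix $w\in\operatorname{dom}\Psi$ and $e\in\mathbb R^d$, and let $w^+=\mathrm{Epoch}(w,\Psi+\langle e,\cdot\rangle,\nu,A)$. Then*
$$\mathbf E[Q(w^+)-Q(\bar x)]\le24\gamma\,[Q(w)-Q(\bar x)]+4\|e\|^2/\nu.$$

For the iteration (6), put
$$\varphi(x)=\min_u\{\mathcal E(u)+\tfrac\lambda2\|u-x\|^2\},\qquad\mu'=\tau^2\lambda.$$
This Moreau envelope is $\lambda$-smooth and $\mu'$-strongly convex, and attains its minimum $0$ at $x_*$. For $z=(x,x^-)$, define
$$v=x^-+(x-x^-)/\tau,\qquad V(z)=\varphi(x)+\tfrac{\mu'}2\|v-x_*\|^2.$$
The next lemma is the standard potential argument for Nesterov's method [22].

**Lemma 2.** *With $y$ as in (6),*
$$V(\mathcal Tz)\le(1-\tau)V(z),\qquad\|y-x_*\|^2\le2V(z)/\mu',\qquad\varphi(y)\le6V(z).$$

**Lemma 3.** *Let $\lambda=10^4L/m\ge\mu$ and $W\ge1$. Fix $z$ and $\bar w\in\operatorname{dom}R$ independently of the mini-batches, and put*
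$$B=2\cdot16^{-W}\big(\mathcal E(\bar w)+V(z)\big)/\tau^2.$$
*The output $\hat z=(w_W,w_{W-1})$ of Algorithm 2 satisfies*
$$\mathbf E\|\hat z-\mathcal T^Wz\|^2\le4B/\lambda,\qquad\mathbf E\,\mathcal E(w_W)\le B+24(1-\tau)^WV(z).$$

Lemma 4 is a Gaussian version of the perturbation argument in [11].

**Lemma 4.** *Let $\mathcal A$ be random, and let $\xi_k$ be standard Gaussian vectors, independent of each other and of $\mathcal A$. From a fixed $z_0=z_0'$, define*
$$z_{k+1}=\hat\Phi(z_k,\mathcal A)+\sigma_k\xi_k,\qquad z'_{k+1}=\Phi(z'_k)+\sigma_k\xi_k,$$
*where $\hat\Phi$ and $\Phi$ are measurable and $\sigma_k>0$. Suppose that*
$$\sum_{k=0}^{M-2}\frac{\mathbf E\|\hat\Phi(z'_k,\mathcal A)-\Phi(z'_k)\|^2}{2\sigma_k^2}\le\frac1{32}.\tag{11}$$
*Then the laws of $(\mathcal A,z_{M-1})$ and $(\mathcal A,z'_{M-1})$ are within total variation distance $1/8$.*

Condition (11) involves only the points $z'_k$, which are independent of $\mathcal A$.

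**Lemma 5.** *Fix a diagonal matrix $H$, a vector $u$ and a coordinate subspace $\mathcal V$. Let $U$ be Haar distributed. A deterministic method is given $Uu$ and the restriction of $U$ to $\mathcal V$. It makes $K$ rounds of $q$ queries $x\mapsto UHU^Tx$ and outputs $\hat x$. On an enlarged probability space, there are independent standard Gaussian vectors $g_1,\dots,g_{Kq+1}$ such that*
$$U^T\hat x\in\mathcal V+\mathcal G+\operatorname{span}\{u,Hu,\dots,H^Ku\},$$
*where $\mathcal G=\operatorname{span}\{H^kg_i:k\ge0,\ 1\le i\le Kq+1\}$.*

**Lemma 6.** *Let $\eta_j=\Lambda\sin^2(\pi j/(2N))$ for $0\le j\le N$. There are positive weights $\omega_j$ with sum one such that every real polynomial $p$ with $\deg p\le N$ and $p(-\mu)\ge1$ satisfies*
$$\sum_j\omega_jp(\eta_j)^2\ge\big(1+2\sqrt{\mu/\Lambda}\big)^{-4N}.$$

## Appendix B: Proofs

### A. Proof of Lemma 1

Write $\bar Q=Q-Q(\bar x)$, $r_t=\|u_t-\bar x\|^2$ and $\delta_t=G_t-\nabla F(u_t)$. The update is $u_{t+1}=\operatorname{prox}_{h\Psi}(u_t-h(G_t+e))$. Its optimality condition gives
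$$\langle G_t+e,u_{t+1}-\bar x\rangle+\Psi(u_{t+1})-\Psi(\bar x)\le\frac{r_t-r_{t+1}-\|u_{t+1}-u_t\|^2}{2h}.$$
Smoothness and convexity give
$$F(u_{t+1})-F(\bar x)\le\langle\nabla F(u_t),u_{t+1}-\bar x\rangle+\tfrac L2\|u_{t+1}-u_t\|^2.$$
Adding these and using $h=\gamma/(2L)\le1/(2L)$, we obtain
$$\bar Q(u_{t+1})\le\frac{r_t-r_{t+1}}{2h}-\frac{\|u_{t+1}-u_t\|^2}{4h}-\langle\delta_t+e,u_{t+1}-\bar x\rangle.$$
By Young's inequality and strong convexity,
$$-\langle\delta_t,u_{t+1}-u_t\rangle\le h\|\delta_t\|^2+\frac{\|u_{t+1}-u_t\|^2}{4h},\qquad-\langle e,u_{t+1}-\bar x\rangle\le\frac{\|e\|^2}\nu+\frac{\bar Q(u_{t+1})}2.$$
The remaining term $\langle\delta_t,u_t-\bar x\rangle$ has mean zero. From (9), $\delta_0=0$ and $4hL=2\gamma$, we get
$$\tfrac12\mathbf E\bar Q(u_{t+1})\le\frac{\mathbf E[r_t-r_{t+1}]}{2h}+2\gamma\big(\mathbf E\bar Q(u_t)+\bar Q(w)\big)+\frac{\|e\|^2}\nu.$$
Now sum over $t$. Since $r_0/(2h)\le\bar Q(w)/(h\nu)=2\gamma m\bar Q(w)$ and $m+1\le2m$,
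$$\big(\tfrac12-2\gamma\big)\sum_{t=1}^m\mathbf E\bar Q(u_t)\le6\gamma m\,\bar Q(w)+m\|e\|^2/\nu.$$
The claim follows from $\frac12-2\gamma\ge\frac14$ and Jensen's inequality. ∎

### B. Proof of Lemma 2

Let $g=\nabla\varphi(y)$, so that $x^+=y-g/\lambda$. Let $v^+$ correspond to $\mathcal Tz$, and put $a=(1-\tau)v+\tau y-x_*$. Direct substitution gives
$$y=\frac{x+\tau v}{1+\tau},\qquad v^+-x_*=a-\frac g{\tau\lambda},\qquad(1-\tau)(y-x)+\tau(y-x_*)=\tau a.$$
Smoothness gives $\varphi(x^+)\le\varphi(y)-\|g\|^2/(2\lambda)$. Bound $\varphi(y)$ by convexity against $x$ with weight $1-\tau$, and by strong convexity against $x_*$ with weight $\tau$. This yields
$$\varphi(x^+)\le(1-\tau)\varphi(x)+\tau\langle g,a\rangle-\tfrac{\tau\mu'}2\|y-x_*\|^2-\tfrac1{2\lambda}\|g\|^2.$$
Moreover,
$$\tfrac{\mu'}2\|v^+-x_*\|^2=\tfrac{\mu'}2\|a\|^2-\tau\langle g,a\rangle+\tfrac1{2\lambda}\|g\|^2.$$
Adding, and using $\|a\|^2\le(1-\tau)\|v-x_*\|^2+\tau\|y-x_*\|^2$, proves the first claim.

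Next, $\|x-x_*\|^2+\|v-x_*\|^2\le2V(z)/\mu'$. The second claim follows because $y$ is a convex combination of $x$ and $v$.

Finally, smoothness and $\|\nabla\varphi(x)\|^2\le2\lambda\varphi(x)$ give
$$\varphi(y)\le2\varphi(x)+\lambda\|y-x\|^2\le2V(z)+\mu'\|v-x\|^2\le6V(z).\qquad∎$$

### C. Proof of Lemma 3

Write $\mathcal T^tz=(\bar x_t,\bar x_{t-1})$. For $t\ge1$, the point $\bar x_t$ minimizes
$$Q_t=P+\tfrac\lambda2\|\cdot-y_t\|^2,\qquad y_t=\bar x_{t-1}+\beta(\bar x_{t-1}-\bar x_{t-2}).$$
Let $w_t^j$ be the value of $w_t$ after $j$ sweeps of Step 2. Put $\varepsilon_t^j=\mathbf E[Q_t(w_t^j)-Q_t(\bar x_t)]$ for $t\ge1$, and $\varepsilon_0^j=\varepsilon_{-1}^j=0$. Strong convexity gives
$$\mathbf E\|w_t^j-\bar x_t\|^2\le2\varepsilon_t^j/\lambda.\tag{12}$$

In sweep $j+1$, the epoch for $w_t$ uses the center $c_t$ in place of $y_t$. Up to a constant, this adds to $Q_t$ a linear term with $e=\lambda(y_t-c_t)$. Since $0\le\beta\le1$,
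$$\|y_t-c_t\|^2\le6\|w_{t-1}^j-\bar x_{t-1}\|^2+3\|w_{t-2}^j-\bar x_{t-2}\|^2.$$
All the points $w_t^j$ are independent of $A_{j+1}$. We may therefore apply Lemma 1 conditionally, for each $t$ separately, with $\nu=\lambda$ and $\gamma=1/100$. Together with (12), this gives
$$\varepsilon_t^{j+1}\le\tfrac14\varepsilon_t^j+48\varepsilon_{t-1}^j+24\varepsilon_{t-2}^j.$$
Because $\frac14+\frac{48}{256}+\frac{24}{256^2}<\frac12$, each sweep at least halves $\max_t256^{-t}\varepsilon_t^j$.

At the start, $Q_t(\bar x_t)\ge P(x_*)$ and Lemma 2 give
$$\varepsilon_t^0\le\mathcal E(\bar w)+\lambda\|\bar w-x_*\|^2+\lambda\|y_t-x_*\|^2\le2\big(\mathcal E(\bar w)+V(z)\big)/\tau^2.$$
Hence $\varepsilon_t^{12W}\le256^W2^{-12W}\max_{t'}\varepsilon_{t'}^0\le B$ for all $t\le W$. The first claim now follows from (12).

For the second claim, note that
$$\mathcal E(w_W)\le Q_W(w_W)-Q_W(\bar x_W)+\varphi(y_W).$$
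Lemma 2 gives $\varphi(y_W)\le6(1-\tau)^{W-1}V(z)$. Finally, $1-\tau\ge1/4$ because $\lambda\ge\mu$. ∎

### D. Proof of Lemma 4

Given $\mathcal A$, both sequences are Markov chains whose transitions are Gaussian with the same covariances. By the chain rule, the Kullback–Leibler divergence of the law of $(\mathcal A,z'_1,\dots,z'_{M-1})$ from that of $(\mathcal A,z_1,\dots,z_{M-1})$ equals the left side of (11). Pinsker's inequality bounds the total variation distance by $\sqrt{1/64}$. ∎

### E. Proof of Theorem 1

Let $\mathcal A=(A_1,\dots,A_S)$. When $K\ge13W_0$, we have $W_0M\ge K/26$.

*Case 1: $\lambda\ge\mu$ and $K\ge13W_0$.* Apply Lemma 4 with $\Phi=\mathcal T^W$ and with $\hat\Phi$ the map $z_k\mapsto\hat z_k$. Smoothness of $\varphi$ and the definition of $V$ give
$$\mathbf EV(z+\sigma\xi)\le V(z)+2\lambda d\sigma^2.$$
Also $V(z_0)\le2\varphi(x_0)\le2\Delta$. By Lemma 2 and induction,
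$$\mathbf EV(z'_k)\le(2+k/M)\theta^k\Delta\le3\theta^k\Delta.$$

By (10) and $\mu'\ge\mu/2$, the point $\bar w$ computed from a state $z$ satisfies $\mathcal E(\bar w)\le2\kappa V(z)$. Since $z'_k$ is independent of $\mathcal A$, Lemma 3 applies conditionally on $z'_k$. Denote its quantity $B$ by $B_k$. We have
$$\theta\ge4^{-W},\qquad\tau^{-2}\le10001\kappa,\qquad4^W\ge4^{13}(d\kappa K)^2.$$
Therefore
$$\mathbf EB_k\le\frac{18\kappa\,16^{-W}\theta^k\Delta}{\tau^2}\le\frac{\theta^{k+1}\Delta}{128\,dK^2}.$$
Each term of (11) is then at most $M/(32K^2)$, so (11) holds.

If the last window starts from $z'_{M-1}$, Lemma 3 bounds the expected error of its output by $73\theta^M\Delta$. By Markov's inequality, that error exceeds $584\theta^M\Delta$ with probability at most $1/8$. The output is a function of $\mathcal A$ and the last starting state. Lemma 4 thus shows that the actual output satisfies
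$$\mathcal E(\hat x)\le584\,e^{-\tau K/26}\Delta\tag{13}$$
with probability at least $3/4$.

*Case 2: $\lambda\ge\mu$ and $K<13W_0$.* Here $S\ge12K/13$, so $K<13(W+1)$. If $W\tau<1$, then $K\tau<26$ and $x_0$ satisfies (13).

Otherwise $\tau^{-2}\le W^2\le4^W$ and $W\ge K/26$. Lemma 3 gives
$$\mathbf E\,\mathcal E(\hat x)\le6\cdot4^{-W}\Delta+48(1-\tau)^W\Delta\le54(1-\tau)^W\Delta.$$
By Markov's inequality, (13) again holds with probability at least $3/4$.

*Case 3: $\lambda<\mu$.* Now $\rho:=24\sqrt{\kappa/m}<1/4$. For $\bar w$ independent of $\mathcal A$, Lemma 1 with $e=0$ gives
$$\mathbf E\,\mathcal E(\text{Chain}(\bar w))\le\rho^S\,\mathbf E\,\mathcal E(\bar w).$$
If $K<13W_0$, the expected error is therefore at most $\rho^{12K/13}\Delta$.

Otherwise, apply Lemma 4 with $\Phi\equiv x_*$. The choice of $\sigma_k$ gives $\mathbf E\|z'_k-x_*\|^2\le2\theta^k\Delta/\mu$ for all $k\ge0$. By (10), strong convexity and $\rho^S=\theta^2$,
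$$\mathbf E\|\hat\Phi(z'_k,\mathcal A)-x_*\|^2\le\kappa\theta^2\cdot2\theta^k\Delta/\mu.$$
The sum in (11) is at most $M\kappa d\theta/2$. This is below $1/32$ because $\theta\le4^{-6W_0}$. Started from $z'_{M-1}$, the last chain has expected error at most $\kappa\theta^{M+1}\Delta\le\theta^M\Delta$. Arguing as in Case 1, in both subcases we obtain, with probability at least $3/4$,
$$\mathcal E(\hat x)\le8\rho^{3K/13}\Delta.\tag{14}$$

*Combining the cases.* Put $t=\sqrt{m/\kappa}$. In (13) we have $\tau\ge t/142$, so $e^{-\tau}\le(1+t)^{-1/142}$. In (14) we have $t>100$, so $\rho=24/t\le(1+t)^{-1/4}$. Both bounds are thus of the form $C(1+t)^{-cK}\Delta$.

Since $m\ge(1+b/S)/2$ and $S=O(s)$, we have $t\ge c'\kappa_s^{-1/2}$ for an absolute constant $c'\in(0,1]$. The inequality $1+c'a\ge(1+a)^{c'}$ for $a\ge0$ completes the proof. ∎

### F. Proof of Lemma 5

We expose $U$ gradually. At each stage, the history determines a subspace $\mathcal S$ and the restriction of $U$ to $\mathcal S$. Conditionally on the history, $U$ is uniform among the orthogonal matrices with that restriction. This holds initially with $\mathcal S_0=\mathcal V+\operatorname{span}\{u\}$. By invariance of Haar measure, it is preserved by the following two operations.

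1. For a vector $y$ determined by the history, expose $Uy$ and add $y$ to $\mathcal S$.
2. For a vector $x$ determined by the history, expose $U^Tx$ and add it to $\mathcal S$.

In the second operation, $U^T$ maps the component of $x$ orthogonal to $U\mathcal S$ to a uniformly random direction in $\mathcal S^\perp$. Give this direction an independent chi-distributed length with $\dim\mathcal S^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal S$. The result is a standard Gaussian vector $g$, independent of the history, with $U^Tx\in\mathcal S+\operatorname{span}\{g\}$. If the component is zero, take $g$ to be a new independent Gaussian vector.

In round $k$, all $q$ queries are determined by the history. First apply operation 2 to each of them. Then apply operation 1 to each vector $HU^Tx$, which reveals the answers. Call the resulting subspace $\mathcal S_k$. Since $\mathcal V$ and $\mathcal G$ are $H$-invariant, induction gives
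$$\mathcal S_k\subseteq\mathcal V+\mathcal G+\operatorname{span}\{u,Hu,\dots,H^ku\}.$$
A final application of operation 2 to $\hat x$ proves the lemma. ∎

### G. Proof of Lemma 6

Let $a_j=\prod_{k\ne j}(\mu+\eta_k)/(\eta_k-\eta_j)$. Lagrange interpolation gives $p(-\mu)=\sum_ja_jp(\eta_j)$ whenever $\deg p\le N$. The sign of $a_j$ is $(-1)^j$.

Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$, and put $t=\mu/\Lambda$. The polynomial $\eta\mapsto\mathsf T_N(1-2\eta/\Lambda)$ takes the value $(-1)^j$ at $\eta_j$. Hence
$$Z:=\sum_j|a_j|=\mathsf T_N(1+2t)\le(\sqrt t+\sqrt{1+t})^{2N}\le(1+2\sqrt t)^{2N}.$$
Set $\omega_j=|a_j|/Z$. If $p(-\mu)\ge1$, the Cauchy–Schwarz inequality gives
$$1\le Z\sum_j\omega_j|p(\eta_j)|\le Z\Big(\sum_j\omega_jp(\eta_j)^2\Big)^{1/2}.\qquad∎$$

### H. Proof of Theorem 2

We show that, for every deterministic method, the stated bound holds with probability at least $1/2$ on the random instance (8). Averaging over the coins of a randomized method then yields a fixed instance.

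*Step 1: the choice of indices does not matter.* The matrices $H_1,\dots,H_n$ are exchangeable and independent of $U$, while $F$ depends only on $U$. Condition on $U$. Each requested index is then a function of the matrices already seen, and given those, the unseen matrices remain exchangeable. Answering the $k$-th new request with $f_k$, whichever index was named, therefore leaves the joint law of $U$ and the transcript unchanged. We may thus give the method $f_1,\dots,f_b$ at the start.

*Step 2: many coordinates are missed.* Call coordinate $l$ *missed* if $T_l\cap\{1,\dots,b\}=\emptyset$. In class $j$ this happens independently, with probability
$$\pi_j=\prod_{r=0}^{k_j-1}\Big(1-\frac b{n-r}\Big).$$
In this product $r<n\eta_j/L\le n/4$, so $b/(n-r)\le4b/(3n)\le2/3$. Use $1-a\ge e^{-2a}$ on $[0,2/3]$, together with $k_j\le n\eta_j/L+1$ and $b/L\le s/(4\Lambda)$. This gives
$$\pi_j\ge\exp\Big(-\frac{8b\eta_j}{3L}-\frac43\Big)\ge\tfrac14e^{-s\eta_j/\Lambda}.$$
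In particular,
$$\pi_j\ge\tfrac14e^{-s}\qquad\text{and}\qquad\pi_j\ge\tfrac14(1-\eta_j/\Lambda)^{2s}.\tag{15}$$
Let $D_j$ be the number of missed coordinates in class $j$. By Chebyshev's inequality, $D_j<\pi_jD/2$ has probability at most $4/(\pi_jD)$.

*Step 3: reduction to a polynomial.* Condition on $H_1,\dots,H_b$, and let $\mathcal V$ be spanned by the coordinates that are not missed. The functions $f_1,\dots,f_b$ are determined by $Uu$ and the restriction of $U$ to $\mathcal V$. The values $F(x)$ and $\nabla F(x)$ are determined by $x$, $Uu$ and $UHU^Tx$. Lemma 5 therefore applies.

Let $\Pi_j$ project onto the missed coordinates of class $j$, and put
$$\mathcal G_j=\operatorname{span}\{\Pi_jg_1,\dots,\Pi_jg_{Kq+1}\}.$$
We have $\Pi_j\mathcal V=\{0\}$ and $\Pi_jH=\eta_j\Pi_j$. Hence there is a single (random) polynomial $\phi$ of degree at most $K$ such that
$$\Pi_jU^T\hat x\in\phi(\eta_j)\Pi_ju+\mathcal G_j\qquad\text{for every }j.\tag{16}$$

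The space $\mathcal G_j$ is a uniformly random subspace, of dimension at most $Kq+1$, of a space of dimension $D_j$. The projection of the fixed vector $\Pi_ju$ onto it has expected squared norm at most $(Kq+1)\|\Pi_ju\|^2/D_j$. By Markov's inequality, Step 2 and (15), the inequalities
$$D_j\ge\pi_jD/2,\qquad\operatorname{dist}(\Pi_ju,\mathcal G_j)^2\ge\tfrac12\|\Pi_ju\|^2\tag{17}$$
hold for all $j$, except with probability at most
$$\sum_{j=0}^N\frac{4+4(Kq+1)}{\pi_jD}\le\frac{16(N+1)(Kq+2)e^s}D\le\frac12.$$

*Step 4: the sample adds only $s$ to the degree.* Assume (17), and put $r(\eta)=1-(\eta+\mu)\phi(\eta)$. For the quadratic (8),
$$\mathcal E(\hat x)=\tfrac12\big\|(H+\mu I)^{-1/2}\big(u-(H+\mu I)U^T\hat x\big)\big\|^2.$$
Keep only the missed coordinates. By (16), (17) and the definition of $u$,
$$\mathcal E(\hat x)\ge\sum_j\frac{r(\eta_j)^2\operatorname{dist}(\Pi_ju,\mathcal G_j)^2}{2(\eta_j+\mu)}\ge\frac\Delta4\sum_j\omega_j\pi_jr(\eta_j)^2.$$
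Define $p(\eta)=r(\eta)(1-\eta/\Lambda)^s$. By (15), the right side is at least $\frac\Delta{16}\sum_j\omega_jp(\eta_j)^2$.

The degree of $p$ is at most $K+1+s=N$, and $p(-\mu)=(1+\mu/\Lambda)^s\ge1$. Lemma 6 and $\Lambda=\mu\kappa_s/4$ now give
$$\mathcal E(\hat x)\ge\frac\Delta{16}\big(1+4\kappa_s^{-1/2}\big)^{-4N}.\qquad∎$$
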